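# The burn-in of linear regression with ρ-mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziemann, Tu, Pappas and Matni showed that least squares on $\beta$-mixing data attains the noise level of the central limit theorem after a burn-in of at least $d$ nearly independent blocks. We determine how far this burn-in can be improved when dependence is measured by maximal correlation ($\rho$-mixing). For small $\varepsilon$, we construct covariates in $\mathbb R^d$ with standard Gaussian marginals whose past and future have maximal correlation at most $\varepsilon$, but whose first $d^{1+(1-o(1))/\log_2(1/\varepsilon)}$ terms lie in a hyperplane. Until then no estimator has any risk guarantee. The exponent is asymptotically exact. We then prove that a $\rho$-mixing rate guarantees the independent-data burn-in $O(d)$ if and only if it decays polynomially. Any positive power suffices, under four moments and with no logarithmic loss.

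## 1 Introduction

With independent samples, ordinary least squares (OLS) in dimension $d$ reaches its asymptotic rate after $O(d)$ observations. The reason is that the empirical covariance matrix dominates a constant fraction of its mean once $n\gtrsim d$, even under heavy tails [10, 14].

Ziemann, Tu, Pappas and Matni [21] extended this picture to misspecified regression with $\beta$-mixing data. Their leading term involves only second order statistics, and mixing is confined to a burn-in. For block length $\tau$ and failure probability $\delta$, this burn-in includes the conditions
$$n/\tau\gtrsim d,\qquad (n/\tau)\,\beta(\tau)\lesssim\delta .\tag{1.1}$$
They treat the lower tail of the empirical covariance as the benign half of the problem: dependence multiplies $d$ by a block length, and nothing worse happens.

In explaining their result, they describe mixing as near-orthogonality of all functions of the data. The coefficient that expresses exactly this is the maximal correlation $\rho$. It is also well suited to high dimension. Stacking $d$ independent copies of a scalar process leaves $\rho(k)$ unchanged [19], whereas $\beta(k)$ tends to one unless it is zero. We ask what the burn-in is when dependence is measured by $\rho$.

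### 1.1 Contributions

Our first result is that the lower tail can fail for polynomially longer than $d$ steps, however small the correlation.

Suppose that a long stretch of covariates lies in a hyperplane. Each half of the stretch can compute the directions it has missed, and the two answers overlap. This dependence is weak in the sense of correlation if each half has also missed many decoy directions and cannot tell which ones are shared. To keep the correlation near $\varepsilon$, the number of decoys must grow by a factor $1/\varepsilon$ whenever the stretch is halved. The halving can stop at length about $d$, where most directions are missed anyway. There is room for about $d$ decoys, and hence for $\log d/\log(1/\varepsilon)$ halvings.

Our second result is that this is the only obstruction to a linear burn-in. At a polynomial mixing rate, $\varepsilon$ is a negative power of $d$, so only boundedly many halvings are available. Turning this into a theorem needs a different argument from [21], since $\rho$-mixing provides no coupling and matrix Chernoff bounds lose a factor $\log d$.

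**Informal version of Theorems 3.1 and 3.2.** *Maximal correlation $\varepsilon$ between past and future can force every estimator to wait for $d^{1+(1-o(1))/\log_2(1/\varepsilon)}$ samples. A bound $\rho(k)\le a(k)$ guarantees the noise level after $O(d)$ samples exactly when $a(k)=O(k^{-b})$ for some $b>0$. In that case OLS attains it.*

**Outline.** Section 2 sets up the problem. Section 3 states the results and compares them with earlier work. Section 4 gives the construction and the supporting statements, and Section 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

**Notation.** For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, and $\langle A,B\rangle=\operatorname{tr}A^{\mathsf T}B$. We write $\|A\|_{L^2}^2=\mathbf E\|A\|_F^2$. For symmetric $A$, $\#(A>t)$ and $\#(A<t)$ count the eigenvalues above and below $t$. We often use that $0\preceq A\preceq B$ implies $\|A\|_F\le\|B\|_F$.

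**Problem formulation.** The pairs $(X_t,Y_t)\in\mathbb R^d\times\mathbb R$, $t\in\mathbb Z$, are square integrable and have a common marginal law. As in [21], they need not be stationary. We assume that $\Sigma_X=\mathbf EX_tX_t^{\mathsf T}\succ0$ and that
$$\mathbf E\langle v,X_t\rangle^4\le \mathsf h^2\,(v^{\mathsf T}\Sigma_Xv)^2\qquad\text{for all }v.\tag{2.1}$$
Let $\theta_\star$ minimize $\mathbf E(Y_t-\langle\theta,X_t\rangle)^2$. The excess risk of $\theta$ is $\mathcal E(\theta)=\|\Sigma_X^{1/2}(\theta-\theta_\star)\|^2$. The learner observes the pairs with $1\le t\le n$.

**The noise term.** Assume that $V_t=(Y_t-\langle\theta_\star,X_t\rangle)\Sigma_X^{-1/2}X_t$ is square integrable, and set
$$S_n=\frac1n\sum_{t=1}^nV_t,\qquad \Gamma_n=n\,\mathbf ES_nS_n^{\mathsf T},\qquad \tilde\Sigma_n=\frac1n\sum_{t=1}^n\Sigma_X^{-1/2}X_tX_t^{\mathsf T}\Sigma_X^{-1/2}.$$
The matrix $\Gamma_n$ is the noise level. Its limit, when it exists, is the matrix $\Sigma_{\rm CLT}$ of [21]. The excess risk of OLS equals $\|\tilde\Sigma_n^{-1}S_n\|^2$, so
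$$\mathcal E(\hat\theta_{\rm OLS})\le4\|S_n\|^2\quad\text{on the event }\{\tilde\Sigma_n\succeq I/2\}.\tag{2.2}$$

**Maximal correlation.** Let $\rho(k)$ be the supremum of $|\operatorname{Corr}(f,g)|$ over all $t$ and all square integrable functions $f$ of $(X_s)_{s\le t}$ and $g$ of $(X_s)_{s\ge t+k}$. The usual coefficients $\beta(k)$ and $\alpha(k)$ refer to the same $\sigma$-fields. One has $\alpha(k)\le\rho(k)/4$, and neither of $\beta$-mixing and $\rho$-mixing implies the other [4].

If $F$ and $G$ are vector- or matrix-valued functions of such a past and future, then summing over coordinates gives
$$|\mathbf E\langle F,G\rangle-\langle\mathbf EF,\mathbf EG\rangle|\le\rho(k)\,\|F\|_{L^2}\|G\|_{L^2}.\tag{2.3}$$

## 3 Main Results

**Theorem 3.1.** *Let $p\ge4$ and $m\ge1$ be integers, and let $d\ge(4m)^p$. There is a sequence with $X_t\sim N(0,I_d)$ for every $t$ such that:*

1. *$\rho(1)\le180\,p\,2^{-p}$, and $\rho(k)=0$ for $k\ge md$.*
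2. *For $n\le md/4$, the vectors $X_1,\dots,X_n$ almost surely lie in a hyperplane.*
3. *Let $Y_t=\langle\theta_\star,X_t\rangle+W_t$ with independent $N(0,1)$ noise, so that $\Gamma_n=I_d$. For $n\le md/4$, every estimator $\hat\theta$ and every $R<\infty$,*
$$\sup_{\theta_\star}\mathbf P\big(\mathcal E(\hat\theta)>R\big)=1.$$

*There is also a strictly stationary, geometrically $\rho$-mixing sequence with the same marginals and the same bound on $\rho(1)$, for which $X_1,\dots,X_n$ lie in a hyperplane with probability at least $1-8pn/(md)$.*

**Theorem 3.2.** *Fix a nonincreasing $a:\mathbb N\to[0,1]$, $\mathsf h^2\ge3$ and $\delta\in(0,1)$. Consider all problems, in all dimensions, that satisfy (2.1) and $\rho(k)\le a(k)$ for every $k$. The following are equivalent, where $C$ may depend on $a,\mathsf h,\delta$ only.*

1. *There are $c_0,b>0$ such that $a(k)\le c_0k^{-b}$ for all $k$.*
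2. *For some $C$, every problem satisfies $\mathbf P(\tilde\Sigma_n\succeq I/2)\ge1-\delta$ whenever $n\ge Cd$.*
3. *For some $C$, in every problem and whenever $n\ge Cd$, OLS satisfies*
$$\mathbf P\Big(\mathcal E(\hat\theta)\le \frac{C\operatorname{tr}\Gamma_n}{n}\Big)\ge1-\delta.$$
4. *Some estimator has the guarantee in item 3.*

Two short complements help to interpret these theorems. The first shows that the example is extremal. The second, a routine consequence of coupling, shows that it has no analogue for $\beta$-mixing.

**Proposition 3.1.** *Let $\rho(1)\le\varepsilon\le1/6$ and $u\in(0,1/2]$. Then $\mathbf P(\tilde\Sigma_n\succeq uI)\ge1-\delta$ for every power of two*
$$n\ge C(\varepsilon,u,\mathsf h,\delta)\,d^{1+2\varepsilon+\vartheta},\qquad \vartheta=\frac{3}{(3-4u)\log_2(1/(3\varepsilon))}.$$

**Proposition 3.2.** *There are $\eta=\eta(\mathsf h)>0$ and a universal $C$ such that $\mathbf P(\tilde\Sigma_n\succeq I/2)\ge1-\delta$ whenever $\beta(\tau)\le\eta\delta$ and $n\ge C\tau\mathsf h^2(d+\log(1/\delta))$.*

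- **The exponent.** Given $\varepsilon$, take the least $p\ge4$ with $180p2^{-p}\le\varepsilon$, and take $m=\lfloor d^{1/p}/4\rfloor$. For $d\ge4^p$ the design is singular up to $n=d^{1+1/p}/32$. Here $p=(1+o(1))\log_2(1/\varepsilon)$ as $\varepsilon\to0$. Proposition 3.1 with small $u$ shows that this exponent for nonsingularity is exact, including the constant in front of $1/\log_2(1/\varepsilon)$.
- **No mixing time governs the burn-in.** Let $\tau$ be the first lag at which $\rho$, or $\alpha$, falls below a fixed tolerance. Then no burn-in of the form $\tau d\operatorname{polylog}(d)$ is valid. This holds even for a realizable model with independent noise and a known law of the covariates.
- **Slow rates.** For $a(k)=(\log ek)^{-b}$, the choice $\varepsilon=a(d^2)$ gives a burn-in of at least $d^{1+(1-o(1))/(b\log_2\log d)}$. When $b>1$, this rate satisfies Ibragimov's central limit condition $\sum_j\rho(2^j)<\infty$ [9]. In contrast, every fixed $\beta$-mixing rate gives $O(d)$ by Proposition 3.2.
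- **Polynomial rates.** For $a(k)=k^{-b}$, Theorem 3.1 applies in large dimension to every $m<2^{1/b}/4$. The constant in Theorem 3.2 must therefore grow at least like $2^{1/b}$.
- **The confidence level.** We treat $\delta$ as fixed and bound $S_n$ by Markov's inequality. Any sharper tail bound for $S_n$ can be inserted in (2.2).

### 3.1 Comparison to Related Work

The closest result is the lower tail bound in [21, Theorem 4.3]. Its conditions (1.1) require $n\gtrsim d^{1+1/b}$ when $\beta(k)=k^{-b}$, and $n\gtrsim d\log d$ at a geometric rate. The sequel [22] treats general hypothesis classes by the same blocking method. Nagaraj et al. [13] prove lower bounds for Markovian regression that grow with the mixing time. Our example is of a different kind, since its maximal correlation is already small at lag one.

Matrix concentration inequalities are available under $\beta$-mixing [2, 5], under geometric $\tau$-mixing [8], and for Markov chains with a spectral gap (see [11] for covariance estimation). These lose logarithmic factors in the dimension. The results of [12, 20] concern Gaussian sequences. For general $\rho$-mixing designs, the classical variance bound gives a burn-in of order $d^2$. We know of no earlier linear burn-in for this class, and of no earlier superlinear lower bound under (2.1) with bounded $\mathsf h$.

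**Further related work.** Several of our tools have known antecedents. Lemma 4.1 extends the maximal correlation bound of Dembo, Kagan and Shepp [6]. Its proof uses the Hoeffding decomposition [7] and the Shapley allocation of variance [15]. Lemma 4.2 is Ibragimov's doubling argument [9].

Deterministic equivalents for resolvents are classical [16], and resolvents were used for the independent lower tail in [17]. Keeping the deterministic equivalent fixed while adding randomness is a discrete form of the method of characteristics [18]. The use of the Golden–Thompson inequality in Proposition 3.1 follows [1].

## 4 Proof Overview

### 4.1 Hiding a Direction

Divide time into *epochs* of $\lfloor d/4\rfloor$ consecutive steps, one of which starts at $t=1$. Put
$$\nu(z)=\lceil(m/z)^p\rceil\quad\text{for }1\le z\le m,\qquad \nu(z)=0\quad\text{otherwise}.$$
For every epoch $j$ and every $z$, draw $\nu(z)$ independent standard Gaussian vectors in $\mathbb R^d$. Declare them *alive* in epochs $j,\dots,j+z$. Let $\mathcal U_j$ be the span of the vectors alive in epoch $j$. Its dimension is
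$$r=\sum_z(z+1)\nu(z)\le5m^p\le5\cdot4^{-p}d\le d/4.\tag{4.1}$$

Given these vectors, draw the $X_t$ independently. In epoch $j$, the direction of $X_t$ is uniform in $\mathcal U_j^\perp$ and its length is an independent $\chi_d$ variable. By rotation invariance, $X_t\sim N(0,I_d)$.

The past cannot distinguish living vectors with the same first epoch. The future cannot distinguish living vectors with the same last epoch. The following lemma converts these symmetries into a correlation bound.

**Lemma 4.1.** *Let $f,g$ be square integrable functions of finitely many iid variables $\xi_i$. Suppose that $f$ is symmetric within each of the disjoint nonempty index sets $\mathcal A_x$, and $g$ within each of the disjoint nonempty sets $\mathcal B_y$. Suppose also that every variable on which both functions depend lies in some $\mathcal A_x\cap\mathcal B_y$. Then*
$$|\operatorname{Cov}(f,g)|\le\|H\|\sqrt{\operatorname{Var}f\,\operatorname{Var}g},\qquad H_{xy}=\frac{|\mathcal A_x\cap\mathcal B_y|}{\sqrt{|\mathcal A_x||\mathcal B_y|}}.$$

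### 4.2 Sums of Weakly Correlated Terms

In the rest of this section and in Sections A.2–A.5, we assume $\Sigma_X=I$ and $\rho(k)\le c_0k^{-b}$ with $b\le1$. The symbol $\lesssim$ hides constants depending on $c_0,b,\mathsf h$, and $d$ is large in terms of these unless stated otherwise.

**Lemma 4.2.** *Let $Z_1,\dots,Z_n$ be centered vector- or matrix-valued functions of disjoint, successive sets of samples. Then $\|\sum_iZ_i\|_{L^2}^2\lesssim n\max_i\|Z_i\|_{L^2}^2$.*

Set $\kappa=10^{-4}$ and replace $X_t$ by $X_t\mathbf 1\{\|X_t\|^2\le\mathsf h^2d/\kappa\}$. This does not increase the empirical covariance, the fourth moments or $\rho$. Since $\mathbf E\langle v,X_t\rangle^2\|X_t\|^2\le\mathsf h^2d$ for unit $v$, the truncated vectors satisfy $(1-\kappa)I\preceq\mathbf EX_tX_t^{\mathsf T}\preceq I$. For a finite set of times $\Omega$, write
$$\Sigma_\Omega=\frac1{|\Omega|}\sum_{t\in\Omega}X_tX_t^{\mathsf T},\qquad D_\Omega=\Sigma_\Omega-\mathbf E\Sigma_\Omega .$$

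We organize cross terms as follows. Split a list of blocks of samples into two consecutive halves, and repeat within each half. The halves $J,J'$ of one split are *siblings*. Any two blocks are separated by exactly one pair of siblings. If $J$ contains $n_J$ samples and the whole list contains $n$, then
$$\sum_{(J,J')}\sqrt{n_Jn_{J'}}\lesssim n\log n,\qquad\sum_{(J,J')}n_Jn_{J'}\le n^2.\tag{4.2}$$

### 4.3 The Bulk of the Spectrum

The main step shows that $O(d)$ samples leave only a polynomially small fraction of small eigenvalues.

**Proposition 4.1.** *There are $\gamma=\gamma(b)\in(0,1)$ and a set $\Omega_0$ with $d\le|\Omega_0|\lesssim d$, contained in an interval of length $(1+o(1))|\Omega_0|$, such that every translate $\Omega$ of $\Omega_0$ satisfies*
$$\mathbf E\,\#(\Sigma_\Omega<0.8)\lesssim d^{1-\gamma}.$$

The difficulty is that a quadratic form $X_t^{\mathsf T}GX_t$ need not concentrate when $G$ depends on the past. When $G$ is a resolvent, we expand it one group of samples at a time, moving away from $t$. The error terms are quadratic forms of the same kind with time reversed. Since (2.3) is symmetric in time, the resulting inequality closes.

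### 4.4 The Remaining Eigenvalues

By (2.3), the bad eigenspaces of different time windows are nearly orthogonal outside a small deterministic subspace. The next result controls that subspace.

**Proposition 4.2.** *There is $C_1=C_1(c_0,b,\mathsf h)$ with the following property. Let $d\le|\Omega|\le d^2$, and let $P$ be a deterministic orthogonal projection of rank $r\le d^{1-\gamma/2}$. Then the expected number of singular values of $D_\Omega P$ above $C_1\sqrt{d/|\Omega|}$ is $\lesssim r\,d^{-b\gamma/40}$.*

Averaging a bounded number of windows therefore reduces the number of bad eigenvalues by a power of $d$. After boundedly many rounds, none remain.

## 5 Summary

Under $\beta$-mixing, any fixed rate gives a burn-in linear in $d$. Under $\rho$-mixing, a linear burn-in holds exactly at polynomial rates, and at slower rates the failure affects every estimator.

Two questions remain open. Our lower bound applies to $\alpha$-mixing, but our upper bound uses $\rho$. Also, the necessity part of Theorem 3.2 uses a sequence whose law is periodic in time. The stationary version loses a factor $p$ in the sample size, which matters only for rates close to polynomial.

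## A Proofs

### A.1 Proofs of Lemma 4.1 and Theorem 3.1

**Proof of Lemma 4.1.** Let $f=\sum_Sf_S$ be the Hoeffding decomposition, and put $s_i(f)=\sum_{S\ni i}\mathbf Ef_S^2/|S|$. These numbers sum to $\operatorname{Var}f$. They vanish when $f$ does not depend on $\xi_i$, and they are constant on each $\mathcal A_x$. Let $u_x$ be their sum over $\mathcal A_x$, and define $v_y$ from $g$ in the same way. By orthogonality and Cauchy–Schwarz,
$$|\operatorname{Cov}(f,g)|=\Big|\sum_i\sum_{S\ni i}\frac{\mathbf Ef_Sg_S}{|S|}\Big|\le\sum_i\sqrt{s_i(f)s_i(g)}=\sum_{x,y}H_{xy}\sqrt{u_xv_y}.$$
The claim follows because $\sum u_x\le\operatorname{Var}f$ and $\sum v_y\le\operatorname{Var}g$. ∎

**Singularity and finite range.** Some vector is alive throughout any $m+1$ consecutive epochs. This proves item 2, since $(m+1)\lfloor d/4\rfloor\ge md/4$. Epochs at distance more than $m$ share no vector, so $\rho(k)=0$ for $k\ge md$.

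For item 3, draw $\theta_\star\sim N(0,s^2I)$. Choose measurably a unit vector $v$ orthogonal to $X_1,\dots,X_n$. Given the data, $\langle v,\theta_\star\rangle\sim N(0,s^2)$. Hence $\mathbf P(\mathcal E(\hat\theta)\le R)\le\sqrt R/s$, which tends to zero as $s\to\infty$.

**Reduction to Lemma 4.1.** Cut time between $t$ and $t+1$, and label the epoch of $t$ by $0$. Suppose this epoch contains $k$ past samples and $k'$ future samples, where $k,k'\le d/4$.

Given $\mathcal U_0$, the joint law of the $k$ past samples is invariant under the orthogonal group of $\mathcal U_0^\perp$. The law of their Gram matrix depends only on $d,r,k$. We may therefore generate them in two stages:

1. Draw $d-r-k$ further independent standard Gaussian vectors, called *past dummies*. Let $\mathcal F$ be the orthogonal complement of the span of $\mathcal U_0$ and these dummies. It is a uniformly random $k$-dimensional subspace of $\mathcal U_0^\perp$.
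2. Draw the Gram matrix independently, and place the samples in $\mathcal F$ by a uniformly random isometry.

Generate the $k'$ future samples in the same way, with separate *future dummies*.

By density, it suffices to consider functions $f$ and $g$ of finitely many past and future samples. They are conditionally independent given all the Gaussian vectors. Replacing them by their conditional expectations thus preserves the covariance and does not increase the variances.

After this replacement, $f$ is a function of $\mathcal F$ and $\mathcal U_{-1},\mathcal U_{-2},\dots$. It is therefore symmetric within each of the following classes:

- $\mathcal A_0$, the vectors whose first epoch is $0$, together with the past dummies;
- $\mathcal A_x$ for $1\le x\le m$, the vectors alive in epoch $0$ whose first epoch is $-x$.

Define $\mathcal B_y$ in the same way from last epochs and future dummies. The only vectors on which both functions can depend are those alive in epoch $0$. Moreover,
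$$|\mathcal A_x\cap\mathcal B_y|=\nu(x+y),\qquad|\mathcal A_0|,|\mathcal B_0|\ge d/2,\qquad|\mathcal A_x|=|\mathcal B_x|=\sum_{z\ge x}\nu(z)\quad(x\ge1).$$

**The norm of $H$.** Let $1\le y\le x$ with $x+y\le m$. The interval $[x,x+y/p]$ contains at least $y/p$ integers $z$, and each has $\nu(z)\ge e^{-1}(m/x)^p$. The same holds for $[y,y+y/p]$ with $(m/y)^p$. Since $\nu(z)\le2(m/z)^p$ and $p\ge4$,
$$H_{xy}\le\frac{2ep}{y}\,2^{-p}\Big(\frac{2\sqrt{xy}}{x+y}\Big)^p\le32e\,p\,2^{-p}\,\frac y{x^2}.$$
The symmetric matrix with entries $\min(x,y)/\max(x,y)^2$ has row sums at most $2$. So the part of $H$ with $x,y\ge1$ has norm at most $174\,p\,2^{-p}$.

Row $0$ and column $0$ each have squared length at most $(2/d)\sum_z\nu(z)\le r/d$. By (4.1), $\|H\|\le176\,p\,2^{-p}$. This proves item 1.

**The stationary version.** Start a new epoch at each time independently with probability $q=8p/d$, and let $\omega_t$ indicate these starts. The law of the array of Gaussian vectors is invariant under shifts of the epoch index. Hence the resulting sequence is stationary.

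Cut between times $0$ and $1$. Given $\omega$, the law of the past depends only on $\omega_{\le0}$, and the law of the future only on $\omega_{\ge1}$. Thus $\operatorname{Cov}(f,g)=\mathbf E\operatorname{Cov}(f,g\mid\omega)$. If $\sigma_f,\sigma_g$ are the conditional standard deviations, then $(\sigma_f,k)$ is independent of $(\sigma_g,k')$. The bound just proved gives
$$|\operatorname{Cov}(f,g\mid\omega)|\le\big(176\,p\,2^{-p}+\mathbf 1\{k>d/4\}+\mathbf 1\{k'>d/4\}\big)\sigma_f\sigma_g .$$
Each exceptional event has probability at most $e^{-qd/5}\le4^{-p}$. Cauchy–Schwarz now gives $\rho(1)\le(176p+2)2^{-p}$.

At lag $\ell$, the conditional covariance vanishes if more than $m$ epochs start at times $1,\dots,\ell$. These starts are independent of $\sigma_f$ and $\sigma_g$. So $\rho(\ell)\le\mathbf P(\mathrm{Bin}(\ell,q)\le m)$, which decays geometrically.

Finally, by Markov's inequality, the times $1,\dots,n$ meet more than $m+1$ epochs with probability at most $nq/m$. ∎

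### A.2 Proof of Lemma 4.2

Normalize so that $\max_i\|Z_i\|_{L^2}=1$. Let $v(n)$ be the largest $L^2$ norm of a sum of at most $n$ consecutive terms. Split a sum of at most $2n$ terms into its first $n$ terms, the next $g=\lceil n^{1/4}\rceil$ terms, and the rest. By (2.3),
$$v(2n)\le\sqrt{2(1+\rho(g))}\,v(n)+g.$$
Both $\rho(g)$ and $g/\sqrt n$ are summable along $n=2^j$. Hence $v(2^j)/2^{j/2}$ is bounded. ∎

### A.3 Proof of Proposition 4.1

**Step 1: blocks and groups.** For a constant $C_0\ge1$ chosen below, put
$$w=\lceil d^{b/4}\rceil,\qquad B=\lceil d^{b^2/40}\rceil,\qquad L=\lceil C_0d/(Bw)\rceil,\qquad N=BLw.$$
The set $\Omega_0$ consists of $B$ *groups*, each made of $L$ *blocks* of $w$ consecutive times. Blocks within a group are separated by gaps of length $\lceil\sqrt w\rceil$, and groups by gaps of length $\lceil\sqrt d\rceil$. The gaps have total length $o(d)$. With $\rho_1=\rho(\lceil\sqrt w\rceil)$ and $\rho_2=\rho(\lceil\sqrt d\rceil)$, we have
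$$\rho_1\log d+w\rho_2+w^2/d\lesssim B^{-4}.\tag{A.1}$$

Fix a translate $\Omega$. For a block $i$, let $A_i^0=N^{-1}\sum_{t\in i}X_tX_t^{\mathsf T}$. Obtain $A_i$ from $A_i^0$ by capping its eigenvalues at $\kappa$. Write $A_i=U_iU_i^{\mathsf T}$, where $U_i\in\mathbb R^{d\times w}$ is a function of block $i$. A set of blocks used as a subscript denotes a sum, as in $A_J=\sum_{i\in J}A_i$.

Lemma 4.2, applied to the centered versions of $X_tX_t^{\mathsf T}v$, gives $\|\mathbf E(A_i^0)^2\|\lesssim wd/N^2$ with a constant independent of $C_0$. Also $A_i^0-A_i\preceq(A_i^0)^2/\kappa$. For $C_0$ large enough, therefore,
$$\sum_i\mathbf EA_i\succeq(1-2\kappa)I,\qquad\mathbf EA_J\preceq\frac{n_J}NI,\qquad\|A_J\|_{L^2}^2\lesssim n_J.\tag{A.2}$$
The last bound follows from Lemma 4.2, which gives $\|A^0_J\|_{L^2}^2\lesssim(n_J^2d+n_Jd^2)/N^2$.

**Step 2: a deterministic equivalent.** For complex matrices $M$ with $\|M\|\le20$, define
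$$\psi_i(M)=U_i(I+U_i^{\mathsf T}MU_i)^{-1}U_i^{\mathsf T},\qquad\mathcal S(M)=\sum_i\mathbf E\psi_i(M).$$
The resolvent identity gives $\psi_i(M)-\psi_i(M')=U_iE_iU_i^{\mathsf T}$ with $\|E_i\|\le2\kappa\|M-M'\|$. By Cauchy–Schwarz and $\sum_i\mathbf EA_i\preceq I$, the map $\mathcal S$ is $2\kappa$-Lipschitz.

For $\operatorname{Re}\lambda>-0.9$, the Hermitian part of $\lambda I+\mathcal S(M)$ is thus at least $0.1-42\kappa\ge1/20$. So $M\mapsto(\lambda I+\mathcal S(M))^{-1}$ maps the ball into itself and is $800\kappa$-Lipschitz. Iterating from $0$ gives a fixed point $M(\lambda)$ that is holomorphic on this half-plane and has norm at most $20$. For $\lambda\in[1,2]$ it is real, with $0\prec M(\lambda)\preceq I$.

In Steps 3–5, fix $\lambda\in[1,2]$ and write $M=M(\lambda)$, $\psi_i=\psi_i(M)$ and $\bar\psi_i=\psi_i-\mathbf E\psi_i$. Note that $0\preceq\psi_i\preceq A_i$. A *run* is a possibly empty union of consecutive groups. For a run $\mathcal R$, set
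$$G^{\mathcal R}=\Big(\lambda I+\sum_{i\in\mathcal R}A_i+\sum_{i\notin\mathcal R}\mathbf E\psi_i\Big)^{-1}.$$
Then $0\prec G^{\mathcal R}\preceq I$ and $G^{\emptyset}=M$.

For a group $\mathcal G$, let $\Phi_{\mathcal G}(H)$ be the block diagonal matrix with blocks $U_i^{\mathsf T}HU_i$, $i\in\mathcal G$. It has $N/B$ rows. Our aim is to bound
$$\xi=\max\mathbf E\|\Phi_{\mathcal G}(G^{\mathcal R}-M)\|_1,$$
where the maximum is over all runs $\mathcal R$ and all groups $\mathcal G$ outside $\mathcal R$, on either side.

**Step 3: the blocks of a group are nearly orthogonal.** Let $U=[U_i]_{i\in\mathcal G}$. Let $0\preceq H\preceq I$ be a function of the groups on one side of $\mathcal G$. Then
$$\|U^{\mathsf T}HU-\Phi_{\mathcal G}(H)\|_F^2=2\sum_{(J,J')}\langle HA_JH,A_{J'}\rangle,$$
where the sum is over siblings in $\mathcal G$, and $J$ is the sibling nearer to that side. By (2.3) and (A.2), each summand has expectation $\lesssim d\,n_Jn_{J'}/N^2+\rho_1\sqrt{n_Jn_{J'}}$. Now (4.2), (A.1) and Cauchy–Schwarz give
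$$\mathbf E\|U^{\mathsf T}HU-\Phi_{\mathcal G}(H)\|_F^2\lesssim dB^{-2},\qquad\mathbf E\|U^{\mathsf T}HU-\Phi_{\mathcal G}(H)\|_1\lesssim dB^{-3/2}.\tag{A.3}$$

**Step 4: adding one group.** Extend a run by one group $\mathcal G$, and let $G$ and $G'$ be the resolvents before and after. Define symmetric matrices $Z$ and $R$ by
$$Z=G\bar\psi_{\mathcal G}G,\qquad G'-G=-Z+R.$$
By (A.2), $\|Z\|_{L^2}\lesssim\sqrt d$ and $\|R\|_{L^2}\lesssim\sqrt d$. We claim that
$$\mathbf E\|R\|_1\le\kappa\xi+O(dB^{-3/2}).\tag{A.4}$$

Put $G''=(G^{-1}+A_{\mathcal G})^{-1}$ and $\Delta=(I+\Phi_{\mathcal G}(M))^{-1}-(I+U^{\mathsf T}GU)^{-1}$. The Woodbury identity and $G'-G''=G'(\mathbf E\psi_{\mathcal G})G''$ give
$$R=GU\Delta U^{\mathsf T}G+\big[G'(\mathbf E\psi_{\mathcal G})G''-G(\mathbf E\psi_{\mathcal G})G\big].$$
We have $\|\mathbf E\psi_{\mathcal G}\|\le1/B$, so $\|G'-G''\|_1\le d/B$. Also $\|G''-G\|_1\le N/B$, by rank. The bracket therefore has trace norm $\lesssim dB^{-2}$.

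For the first term, $\|\Delta\|\le1$ and $\|\Phi_{\mathcal G}(I)\|\le\kappa$. Hence
$$\|U\Delta U^{\mathsf T}\|_1\le\langle|\Delta|,U^{\mathsf T}U\rangle\le\kappa\|\Delta\|_1+\|U^{\mathsf T}U-\Phi_{\mathcal G}(I)\|_1 .$$
The resolvent identity gives $\|\Delta\|_1\le\|U^{\mathsf T}GU-\Phi_{\mathcal G}(G)\|_1+\|\Phi_{\mathcal G}(G-M)\|_1$. Now (A.3) proves (A.4).

**Step 5: closing the recursion.** Fix a run $\mathcal R$ and a group $\mathcal T$ outside it.

*Trimming.* For $i\in\mathcal T$, let $T_i$ be the spectral projection of $U_i^{\mathsf T}A_{\mathcal T}U_i$ onto $[0,1]$. Let $\tilde\Phi$ be $\Phi_{\mathcal T}$ with $U_i$ replaced by $\tilde U_i=U_iT_i$. Since $\|U_i^{\mathsf T}A_iU_i\|\le1/2$, we have
$$\operatorname{rank}(I-T_i)\le2\sum_{i'\in\mathcal T\setminus\{i\}}\|U_i^{\mathsf T}U_{i'}\|_F^2 .$$
By (A.3) with $H=I$, these ranks have expected sum $\lesssim dB^{-2}$. Consequently,
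$$\mathbf E\|(\Phi_{\mathcal T}-\tilde\Phi)(G^{\mathcal R}-M)\|_1\lesssim dB^{-2}.\tag{A.5}$$

The map $\tilde\Phi$ is a contraction on symmetric matrices in Frobenius norm. To see this, put $K_{ii'}=\tilde U_i^{\mathsf T}\tilde U_{i'}$, so that $\sum_{i'}K_{ii'}K_{ii'}^{\mathsf T}\preceq I$. For symmetric $E_i$, the adjoint of $\tilde\Phi$ satisfies
$$\Big\|\sum_i\tilde U_iE_i\tilde U_i^{\mathsf T}\Big\|_F^2=\sum_{i,i'}\langle E_iK_{ii'},K_{ii'}E_{i'}\rangle\le\sum_{i,i'}\|E_iK_{ii'}\|_F^2\le\sum_i\|E_i\|_F^2 .$$

Now build $\mathcal R$ from the empty run one group at a time, moving away from $\mathcal T$. Step 4 gives $G^{\mathcal R}-M=\sum_l(R_l-Z_l)$, with at most $B$ terms.

*The remainders.* We have $\|\tilde\Phi(R_l)\|_1\le\langle A_{\mathcal T},|R_l|\rangle$. By (2.3), the expectation of this is at most $B^{-1}\mathbf E\|R_l\|_1+O(\rho_2d)$. Thus
$$\sum_l\mathbf E\|\tilde\Phi(R_l)\|_1\le\kappa\xi+O(dB^{-3/2}).\tag{A.6}$$

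*The centered terms.* Write $Z_l=G\bar\psi_{\mathcal G}G$ and $\Lambda(H)=\tilde\Phi(GHG)$. The contraction $\Lambda$ and the earlier terms $\tilde\Phi(Z_{l'})$, $l'<l$, depend only on groups on one side of $\mathcal G$. Since $\bar\psi_{\mathcal G}$ is centered,
$$|\mathbf E\langle\tilde\Phi(Z_{l'}),\tilde\Phi(Z_l)\rangle|=|\mathbf E\langle\Lambda^*\tilde\Phi(Z_{l'}),\bar\psi_{\mathcal G}\rangle|\lesssim\rho_2d.$$

For siblings in $\mathcal G$, with $J$ nearer to $\mathcal T$, we similarly have $|\mathbf E\langle\Lambda^*\Lambda\bar\psi_J,\bar\psi_{J'}\rangle|\lesssim\rho_1\sqrt{n_Jn_{J'}}$. Also $\sum_{i\in\mathcal G}\|\mathbf E\psi_i\|_F^2\le Ld(w/N)^2\le w$. Therefore
$$\mathbf E\|\tilde\Phi(Z_l)\|_F^2\lesssim\rho_1d\log d+w+\sum_{i\in\mathcal G}\mathbf E\|\Lambda\psi_i\|_F^2 .$$

Put $H_i=G\psi_iG$. The Frobenius norm of a positive semidefinite matrix is at most its trace, so
$$\sum_{i\in\mathcal G}\|\Lambda\psi_i\|_F^2\le\sum_{i'\in\mathcal T}\sum_{i\in\mathcal G}\langle A_{i'},H_i\rangle^2=\Big\langle\sum_{i'\in\mathcal T}A_{i'}\otimes A_{i'},\ \sum_{i\in\mathcal G}H_i\otimes H_i\Big\rangle .$$
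Apply (2.3) across the gap between $\mathcal T$ and $\mathcal R$. There are two contributions.

- For fixed $H\succeq0$, (2.1) and Minkowski's inequality give $\mathbf E\langle A_{i'},H\rangle^2\le(\mathsf hw\operatorname{tr}H/N)^2$. As $\operatorname{tr}H_i\le w$, the inner product of the means is at most $L^2\mathsf h^2w^4/N^2\lesssim w^2$.
- Since $0\le\langle H_i,H_{i'}\rangle\le w$, we have $\|\sum_iH_i\otimes H_i\|_{L^2}^2\le w\|\sum_iH_i\|_{L^2}^2\lesssim wd$. The same bound holds for the $A_{i'}$. So the error term in (2.3) is $\lesssim\rho_2wd$.

By (A.1), every diagonal and cross term is $\lesssim dB^{-4}$. Hence $\mathbf E\|\tilde\Phi(\sum_lZ_l)\|_F^2\lesssim dB^{-2}$, and so $\mathbf E\|\tilde\Phi(\sum_lZ_l)\|_1\lesssim dB^{-3/2}$. Together with (A.5) and (A.6), this gives $\xi\le\kappa\xi+O(dB^{-3/2})$. Thus $\xi\lesssim dB^{-3/2}$.

Finally, telescope over all $B$ groups and take traces. We have $|\mathbf E\operatorname{tr}Z_l|=|\mathbf E\langle G^2,\bar\psi_{\mathcal G}\rangle|\lesssim\rho_2d$. By (A.4), uniformly in $\lambda\in[1,2]$,
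$$\Big|\frac1d\mathbf E\operatorname{tr}\Big(\lambda I+\sum_iA_i\Big)^{-1}-\frac1d\operatorname{tr}M(\lambda)\Big|\lesssim B^{-1/2}.\tag{A.7}$$

**Step 6: extrapolation.** Let $\mu$ be the expected spectral distribution of $\sum_iA_i$. Take divided differences of both terms in (A.7) at the nodes $\lambda_j=1+j/q$, $0\le j\le q$, where $q\ge1$.

- The first term is $\int(\lambda+x)^{-1}d\mu(x)$. Its divided difference has modulus $\int\prod_j(\lambda_j+x)^{-1}d\mu(x)$, which is at least $\mu([0,0.8])\prod_j(\lambda_j+0.8)^{-1}$.
- The second term is holomorphic and bounded by $20$ on $\operatorname{Re}\lambda>-0.9$. Cauchy's formula along the line $\operatorname{Re}\lambda=-0.85$ bounds its divided difference by $30\prod_j(\lambda_j+0.85)^{-1}$.
- The two divided differences differ by $\lesssim B^{-1/2}(2q)^q/q!\le B^{-1/2}(2e)^q$.

It follows that
$$\mu([0,0.8])\lesssim(56/57)^q+17^qB^{-1/2}.$$
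For $q=\lceil(\log B)/12\rceil$, the right side is $\lesssim B^{-c}$ with a universal $c>0$. Since $\Sigma_\Omega\succeq\sum_iA_i$, the proposition holds with $\gamma=cb^2/40$. ∎

### A.4 Proof of Proposition 4.2

Let $n=|\Omega|$ and $z_t=d^{-1/2}(X_tX_t^{\mathsf T}-\mathbf EX_tX_t^{\mathsf T})P$. For unit $v$, (2.1) and the truncation give
$$\mathbf E\|z_tv\|^2\lesssim1,\qquad\mathbf E\|z_t^{\mathsf T}v\|^2\lesssim r/d,\qquad\mathbf E\|z_t\|_F^4\lesssim r^2.$$
Cut $\Omega$ into successive blocks of $w=\lceil d^{\gamma/16}\rceil$ elements, the last possibly shorter. Let $Z$ be the sum of the $z_t$ over the odd blocks. The even blocks are treated identically, and $D_\Omega P=(\sqrt d/n)\sum_tz_t$. So it suffices to show that $\mathbf E\,\#(Z^{\mathsf T}Z>Cn)\lesssim rd^{-b\gamma/40}$ for some constant $C$.

For a set $J$ of odd blocks, let $Z_J$ be the corresponding sum. Write $Z^{\mathsf T}Z=\mathsf D+\mathsf O$, where $\mathsf D=\sum_iZ_i^{\mathsf T}Z_i$ runs over single blocks. Lemma 4.2 gives
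$$\|\mathbf E\mathsf D\|\lesssim n,\qquad\|\mathsf D-\mathbf E\mathsf D\|_{L^2}^2\lesssim nw^4r^2.$$

To bound $\mathsf O$, put $R_J=(Z_JZ_J^{\mathsf T})^{1/2}$, which has rank at most $r$. By Lemma 4.2, $\|R_J\|_{L^2}^2\lesssim rn_J$ and $\|\mathbf ER_J^2\|\lesssim rn_J/d$. Hence
$$\|\mathbf ER_J\|_F^2\le\|\mathbf ER_J^2\|^{1/2}\,\mathbf E\operatorname{tr}R_J\lesssim rn_J\sqrt{r/d}.$$
For siblings, (2.3) therefore gives $\mathbf E\langle R_J,R_{J'}\rangle\lesssim\zeta^2r\sqrt{n_Jn_{J'}}$, where $\zeta^2=\rho(w)+\sqrt{r/d}\lesssim d^{-b\gamma/16}$.

Polar decomposition and Hölder's inequality for Schatten norms, with exponents $4,2,4$, give
$$\|Z_J^{\mathsf T}Z_{J'}\|_1\le\big\|R_J^{1/2}\,(R_J^{1/2}R_{J'}^{1/2})\,R_{J'}^{1/2}\big\|_1\le\big(\|R_J\|_F\,\langle R_J,R_{J'}\rangle\,\|R_{J'}\|_F\big)^{1/2}.$$
The expectation of this is $\lesssim\zeta r\sqrt{n_Jn_{J'}}$. By (4.2), $\mathbf E\|\mathsf O\|_1\lesssim\zeta rn\log n$. Weyl's inequalities now yield
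$$\mathbf E\,\#\big(Z^{\mathsf T}Z>\|\mathbf E\mathsf D\|+2n\big)\le\frac{\|\mathsf D-\mathbf E\mathsf D\|_{L^2}^2}{n^2}+\frac{\mathbf E\|\mathsf O\|_1}n\lesssim r\Big(\frac{w^4r}n+\zeta\log n\Big)\lesssim rd^{-b\gamma/40}.\qquad∎$$

### A.5 The Lower Tail at Polynomial Rates

We prove that item 1 of Theorem 3.2 implies item 2, for every $\delta$.

Put $\gamma'=b\gamma/80$ and $j_*=\lceil1/\gamma'\rceil$. Choose an integer $k$ so large that $\sigma=2/k+2C_1/\sqrt k$ satisfies $j_*\sigma\le0.1$. Let $\Omega_{j+1}$ consist of $k$ successive translates of $\Omega_j$, separated by gaps of length $\lceil\sqrt d\rceil$. Define
$$s_j=0.2+j\sigma,\qquad E_j=\sup_\Omega\mathbf E\,\#(D_\Omega<-s_j),$$
where $\Omega$ ranges over the translates of $\Omega_j$. Proposition 4.1 gives $E_0\lesssim d^{1-\gamma}$. We show by induction that $E_{j+1}\lesssim d^{-\gamma'}E_j$ for $j<j_*$.

Let $\Omega$ be a translate of $\Omega_{j+1}$, with parts $\Omega^1,\dots,\Omega^k$. Let $\Pi_l$ project onto the eigenvectors of $D_{\Omega^l}$ with eigenvalue below $-s_j$. Since $D_{\Omega^l}\succeq-I$,
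$$D_\Omega\succeq-s_jI-\frac1k\sum_l\Pi_l .$$
Let $P$ project onto the eigenvectors of $\sum_l\mathbf E\Pi_l$ with eigenvalue above $d^{-\gamma'}$. Its rank is at most $kd^{\gamma'}E_j\le d^{1-\gamma/2}$. By Proposition 4.2, the expected number of singular values of $D_\Omega P$ above $C_1/\sqrt k$ is $\lesssim d^{-\gamma'}E_j$.

Next put $Q_l=(I-P)\Pi_l(I-P)$. Then $\|\mathbf EQ_l\|\le d^{-\gamma'}$ and $\|Q_l\|_{L^2}^2\le\mathbf E\operatorname{tr}Q_l\le E_j$. The matrix $\sum_lQ_l$ has the same nonzero eigenvalues as the block matrix $(Q_l^{1/2}Q_{l'}^{1/2})_{l,l'}$, whose block diagonal part is at most $I$. By Weyl's inequality and (2.3),
$$\mathbf E\,\#\Big(\sum_lQ_l>2\Big)\le\sum_{l\ne l'}\mathbf E\langle Q_l,Q_{l'}\rangle\lesssim d^{-\gamma'}E_j .$$

Let $x$ be a unit vector orthogonal to these exceptional eigenvectors and to the exceptional right singular vectors of $D_\Omega P$. With $y=(I-P)x$,
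$$x^{\mathsf T}D_\Omega x=y^{\mathsf T}D_\Omega y+(x+y)^{\mathsf T}D_\Omega Px\ge-s_j-\frac2k-\frac{2C_1}{\sqrt k}=-s_{j+1}.$$
The min-max principle completes the induction.

Thus $E_{j_*}\lesssim d^{-\gamma}$. The set $\Omega_{j_*}$ fills a fraction $1-o(1)$ of an interval of length $n_1\lesssim d$. So every window of $n_1$ consecutive times satisfies $\sum_tX_tX_t^{\mathsf T}\succeq0.69\,n_1I$ with probability $1-O(d^{-\gamma})$.

For $n\ge10n_1$, disjoint windows cover at least $90\%$ of the sample. By Markov's inequality, at least $90\%$ of these windows satisfy the bound, except with probability $O(d^{-\gamma})$. Since $0.69\cdot0.81>1/2$, item 2 follows for $d\ge d_0(c_0,b,\mathsf h,\delta)$.

For $d<d_0$, apply Lemma 4.2 to the untruncated vectors. It gives $\mathbf E\|\tilde\Sigma_n-I\|_F^2\lesssim d_0^2/n$, so it suffices to enlarge $C$. ∎

### A.6 Finishing the Proof of Theorem 3.2

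Assume item 1, and apply Section A.5 with $\delta/2$. By (2.2) and Markov's inequality, $\mathcal E(\hat\theta_{\rm OLS})\le8\operatorname{tr}\Gamma_n/(\delta n)$ with probability at least $1-\delta$. This gives items 3 and 4.

Suppose that item 1 fails. Fix any $m$, and set $b=1/(2\log_2(4m))$. There are arbitrarily large $k$ with $a(k)\ge k^{-b}$. For such $k$, put
$$d=\lfloor k/m\rfloor,\qquad p=\lfloor\log d/\log(4m)\rfloor .$$
Then $d\ge(4m)^p$ and $2^{-p}\le2d^{-2b}$. When $k$ is large, we have $p\ge4$ and $180p2^{-p}\le k^{-b}$.

The sequence of Theorem 3.1 therefore satisfies $\rho(j)\le a(k)\le a(j)$ for $j\le k$, and $\rho(j)=0$ for $j>k$. It satisfies (2.1) because $\mathsf h^2\ge3$. At $n=\lfloor md/4\rfloor$ its design is singular, and no estimator has a finite risk guarantee. Since $m$ was arbitrary, items 2, 3 and 4 all fail. ∎

### A.7 Proofs of Propositions 3.1 and 3.2

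In both proofs we take $\Sigma_X=I$ and do not truncate.

**Proof of Proposition 3.1.** For an interval $\Omega$ of length $2^j$ and a unit vector $v$, repeated halving and (2.3) give
$$\mathbf E\|(\Sigma_\Omega-I)v\|^2\le\mathsf h^2d\,\big((1+\varepsilon)/2\big)^j .$$
This is at most $\varepsilon/16$ for $j\ge j_0$, where $2^{j_0}\le C(\varepsilon,\mathsf h)d^{1+2\varepsilon}$. For such $j$, the spectral projection $\Pi$ of $\Sigma_\Omega$ onto $[0,3/4)$ satisfies $\mathbf E\Pi\preceq\varepsilon I$.

For $\lambda>0$, put $F=\exp(\frac\lambda2(\frac34I-\Sigma_\Omega))$. Let $E_j$ be the supremum of $\|F\|_{L^2}^2$ over intervals of length $2^j$. For deterministic $H$ with $\|H\|_F=1$,
$$\mathbf E\langle H,F\Pi\rangle\le\|H\Pi\|_{L^2}\|F\|_{L^2}\le\sqrt{\varepsilon E_j}.$$
Also $\|F(I-\Pi)\|_F\le\sqrt d$. Hence $\|\mathbf EF\|_F^2\le2\varepsilon E_j+2d$.

Apply the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$ to the two halves of an interval, and then apply (2.3). This gives $E_{j+1}\le3\varepsilon E_j+2d$. Since $E_{j_0}\le de^{3\lambda/4}$, for $n=2^{j_0+i}$ we obtain
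$$\mathbf P\big(\lambda_{\min}(\tilde\Sigma_n)<u\big)\le(3\varepsilon)^i\,d\,e^{\lambda u}+4d\,e^{-\lambda(3/4-u)}.$$
Choose $\lambda$ so that the second term equals $\delta/2$. The first term is then $C(u,\delta)(3\varepsilon)^id^{3/(3-4u)}$. It is at most $\delta/2$ once $2^i\ge C(\varepsilon,u,\delta)d^{\vartheta}$. ∎

**Proof of Proposition 3.2.** We use the following result of Oliveira [14, Theorem 3.1]. For $\ell$ iid isotropic vectors satisfying (2.1), with probability at least $1-\delta'$, the smallest eigenvalue of the empirical covariance is at least
$$1-7\mathsf h\sqrt{\frac{d+2\log(2/\delta')}{\ell}} .$$

Consider one residue class modulo $\tau$, containing $n'\ge n/(2\tau)$ samples. Successive applications of Berbee's coupling lemma [3] give iid copies $X_t^*$ with $\mathbf P(X_t\ne X_t^*)\le\eta\delta$. Except with probability $\delta/8$, at most $8\eta n'$ of the copies differ from the originals.

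There are at most $(e/(8\eta))^{8\eta n'}$ ways to delete $\lfloor8\eta n'\rfloor$ copies. Apply Oliveira's bound to each remaining set and take a union bound. For $\eta(\mathsf h)$ small and $C$ large, every remaining set has $\sum X_t^*X_t^{*\mathsf T}\succeq\frac34n'I$, except with probability $\delta/8$.

Each residue class thus satisfies $\sum X_tX_t^{\mathsf T}\succeq\frac34n'I$, except with probability $\delta/4$. By Markov's inequality, with probability at least $1-\delta$, the classes that fail contain at most a third of the sample. On that event, $\tilde\Sigma_n\succeq I/2$. ∎
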